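# Local Graph Kernels Distinguish All Properties on a Hereditary Class Exactly When It Is Hyperfinite

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-disc kernel compares graphs through the frequencies of their radius-$k$ neighborhoods. By a theorem of Newman and Sohler, it distinguishes every graph property when the inputs come from a hyperfinite class. We prove the converse. Every hereditary class of bounded-degree graphs that is not hyperfinite contains, for one fixed $\varepsilon>0$ and every $k$, two graphs that are $\varepsilon$-far from each other and have identical $k$-disc histograms. Hyperfiniteness therefore characterizes the hereditary bounded-degree classes on which local kernels distinguish all properties. It also characterizes those on which the $k$-disc nearest neighbor classifier learns all properties from constantly many examples, and those on which all properties are testable with constantly many queries.

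## 1 Introduction

Many graph kernels count small substructures, whereas the label to be predicted may depend on the whole graph. To study this mismatch, Kriege *et al.* [2018] call a property *distinguishable* by a kernel if there is a constant angle between graphs that have the property and graphs that are far from it. They showed that the $k$-disc kernel distinguishes connectivity, planarity and triangle-freeness, and derived learning guarantees from distinguishability.

In a learning problem, however, the property is unknown. What is known is the kind of graphs that occur. This leads to a different question: *on which classes of graphs does a local kernel suffice, whatever the property is?*

A sufficient condition is *hyperfiniteness*, which means that the graphs fall into components of bounded size after deleting a small number of edges per vertex [Newman and Sohler, 2013]. We show that this condition is also necessary for every bounded-degree class closed under induced subgraphs. Some closure assumption is needed, since the question is vacuous for a class with one graph of each order.

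The difficulty is that both graphs of a counterexample must belong to the given class. We may only delete vertices, so we cannot rewire edges, take covers or form disjoint unions. Nor can we assume that the class contains expanders. For example, the large-girth graphs of Arzhantseva *et al.* [2012] generate a non-hyperfinite hereditary class without expanders.

### 1.1 Related Work

We review work on local statistics, on lower bounds, and on subgraphs of large girth.

Czumaj *et al.* [2009] tested hereditary properties on non-expanding hereditary classes. Benjamini *et al.* [2010] showed that disc frequencies detect hyperfiniteness. Newman and Sohler [2013] proved that they determine a hyperfinite graph up to few edge modifications; see also [Elek, 2012].

Lower bounds for local methods typically use specially constructed graphs, such as random regular graphs [Goldreich and Ron, 2002] or Cai–Fürer–Immerman pairs [Nerem *et al.*, 2026]. A prescribed class need not contain them. The closest necessity result is due to Fichtenberger *et al.* [2019], who showed that every infinite testable property contains an infinite hyperfinite subproperty. Their argument compares a graph with a disjoint union of small graphs that imitate its statistics. This requires the tester to work on all bounded-degree inputs, and so gives no converse for a restricted class.

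Tree-like substructures of nonamenable graphs have been obtained by percolation and related methods [Benjamini *et al.*, 1999; Gaboriau and Lyons, 2009; Kun, 2013]. Lemma 4.1 is a finite statement in this tradition. Lemma 4.2 adapts the sparsification argument that Korhonen [2023] introduced for treewidth. Both are preparatory, and we prove them in the form we need. Other borrowed ideas are credited where they are used.

### 1.2 Our Contribution

For hereditary classes of bounded-degree graphs we obtain the following results:

- Every non-hyperfinite class contains graphs at linear edit distance with exactly the same $k$-disc histogram. The relative distance does not depend on $k$ (see Theorem 3.3).
- The $k$-disc kernel distinguishes every property on a class if and only if the class is hyperfinite. Otherwise a single property, a bound on component sizes, defeats all local kernels (see Theorem 3.2).
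- The same condition characterizes nearest neighbor learning with this kernel and constant-query testability of all properties. This is an exact converse of the Newman–Sohler theorem (see Section 6).

## 2 Preliminaries

Graphs are finite and simple unless stated otherwise. A class is *hereditary* if it is closed under isomorphism and induced subgraphs. We write $\mathcal C_n$ for the $n$-vertex members of a class $\mathcal C$.

An *$L$-subdivision* of a graph $F$ replaces each edge by a path with at most $L$ edges. We write $F^{(\ell)}$ if all these paths have exactly $\ell$ edges. In a subdivision of a cubic graph, the vertices of degree three are the *branch vertices*. The *half-square* of a bipartite graph on one of its color classes joins two vertices of that class if they have a common neighbor.

We use two standard tools.

- There is a constant $C_0$ such that every graph with maximum degree at most $D\ge2$ and average degree at least $C_0\log D$ has a cubic subgraph [Pyber *et al.*, 1995].
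- If $f$ is a function of $n$ independent variables and each variable can change it by at most $c$, then [McDiarmid, 1989]
$$\log \mathbb E\, e^{\lambda(f-\mathbb Ef)}\le \lambda^2c^2n/8\qquad(\lambda\in\mathbb R).\tag{1}$$

### 2.1 Definitions from Property Testing

Fix a degree bound $d$. The edit distance $\Delta(G,H)$ of two $n$-vertex graphs is the least number of edge insertions and deletions that make them isomorphic. A *property* is an isomorphism-closed set $\mathcal P$ of graphs. An $n$-vertex graph $H$ is *$\varepsilon$-far* from $\mathcal P$ if $\Delta(G,H)>\varepsilon dn$ for all $G\in\mathcal P_n$ of maximum degree at most $d$.

A property is *testable on $\mathcal C$* if, for every $\varepsilon>0$, a randomized algorithm tells members of $\mathcal C_n$ that have it from members that are $\varepsilon$-far from it. The algorithm must succeed with probability at least $2/3$. It may depend on $n$, but its number of adjacency list queries may not.

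Let $c_K(G)$ be the least number of edges whose deletion leaves components with at most $K$ vertices. A class is *hyperfinite* if for every $\varepsilon>0$ there is a $K$ such that all its members satisfy $c_K(G)\le\varepsilon|V(G)|$.

### 2.2 Graph Kernels

The *$k$-disc* of a vertex $v$ is the subgraph induced by the vertices within distance $k$ of $v$, rooted at $v$. The vector $\mathrm{hist}_G(k)$ counts the $k$-discs of each isomorphism type, and $\mathrm{freq}_G(k)=\mathrm{hist}_G(k)/|V(G)|$. The normalized *$k$-disc kernel* $\hat\kappa_k(G,H)$ is the cosine of the angle between the two frequency vectors.

A kernel is *local* if its feature map is a function of $\mathrm{hist}_G(k)$ for some fixed $k$. Examples are the Weisfeiler–Lehman subtree kernel and the random walk kernel, with a fixed number of iterations or steps. Kernels given by sum-pooled message passing networks of fixed depth are local as well.

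**Theorem 2.1** [Newman and Sohler, 2013]. *Let $\mathcal C$ be a hyperfinite class of maximum degree at most $d$. For every $\varepsilon>0$ there are $k,N\in\mathbb N$ and $\eta>0$ such that, for $n\ge N$ and $G,H\in\mathcal C_n$,*
$$\|\mathrm{freq}_G(k)-\mathrm{freq}_H(k)\|_1\le\eta\quad\Longrightarrow\quad\Delta(G,H)\le\varepsilon dn .$$

## 3 Distinguishability on a Graph Class

As in the positive results of Kriege *et al.* [2018], the radius may depend on $\varepsilon$.

**Definition 3.1.** An *$\varepsilon$-gap pair* for $\mathcal P$ in $\mathcal C$ consists of graphs $G,H\in\mathcal C$ of the same order such that $G\in\mathcal P$ and $H$ is $\varepsilon$-far from $\mathcal P$. The $k$-disc kernel *distinguishes $\mathcal P$ on $\mathcal C$* if for every $\varepsilon>0$ there are $k$ and $\delta>0$ such that $\hat\kappa_k(G,H)\le1-\delta$ for all $\varepsilon$-gap pairs.

**Theorem 3.2.** *For a hereditary class $\mathcal C$ of maximum degree at most $d$, the following are equivalent.*

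1. *$\mathcal C$ is hyperfinite.*
2. *For every $\varepsilon>0$ there are $k$ and $\delta>0$ such that $\hat\kappa_k(G,H)\le1-\delta$ for all $n$ and all $G,H\in\mathcal C_n$ with $\Delta(G,H)>\varepsilon dn$.*
3. *The $k$-disc kernel distinguishes every property on $\mathcal C$.*
4. *For every property and every $\varepsilon>0$, some local kernel assigns different feature vectors to the two graphs of every $\varepsilon$-gap pair.*
5. *For every property and all $\varepsilon,\lambda>0$, there are $k$ and $m$ such that the 1-nearest neighbor classifier with kernel $\hat\kappa_k$ and $m$ independent examples has expected error at most $\lambda$. This holds for every $n$ and every distribution on the members of $\mathcal C_n$ that have the property or are $\varepsilon$-far from it.*
6. *Every property is testable on $\mathcal C$.*

That the first condition implies the others follows from Theorem 2.1. The reverse implications rest on our main result.

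**Theorem 3.3.** *Let $\mathcal C$ be a hereditary class of maximum degree at most $d$ that is not hyperfinite. There is an $\varepsilon>0$ such that for every $k$ there are arbitrarily large $n$, graphs $G,H\in\mathcal C_n$ and a number $t$ with*
$$\mathrm{hist}_G(k)=\mathrm{hist}_H(k),\qquad c_t(G)=0,\qquad c_t(H)>\varepsilon dn .$$

The proof has three parts. First, we find in $\mathcal C$ a system of identical three-legged trees that can be joined in many ways (Section 4). Second, we show that every sufficiently large part of this system supports a random graph with one prescribed local distribution (Section 5.1). This distribution must be attained exactly, because $k$ is chosen after $\varepsilon$. Third, we show that a cheap decomposition of the random graph yields a decomposition of a large part of the system (Section 5.2). Refining that decomposition and sampling again gives the same local distribution with much smaller components.

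## 4 Structures in Non-Hyperfinite Classes

### 4.1 Subdivisions of Large Girth

**Lemma 4.1.** *Let $\mathcal D$ be a non-hyperfinite class of bounded degree. There is an $L$ such that, for every $g$, some member of $\mathcal D$ has a subgraph that is an $L$-subdivision of a cubic graph of girth greater than $g$.*

*Proof.* We may close $\mathcal D$ under subgraphs. Let $d$ bound its degrees and put $d'=d(d+1)$. The numbers $h_K=\sup_{G\in\mathcal D}c_K(G)/|V(G)|$ decrease to some $h>0$. Choose, in this order and independently of $g$:

- an integer $a\ge4d'$ with $ah/2-2\ge C_0\log a^2$;
- $\beta>0$ with $\sqrt{8\beta d'}\le1/(2a)$;
- $\gamma>0$ with $\gamma+3\gamma d'/\beta\le h/2$;
- $K_0$ with $h_{K_0}\le h+\gamma$, and an integer $m\ge\max(a,dK_0/\gamma)$.

Given $g$, put $s=(d'm+1)^g$ and $K=s(d+1)m$. Since $c_K$ is additive over components, there is a connected $G\in\mathcal D$ with $n$ vertices and $c_K(G)\ge(h-\gamma)n$. In particular $n>K$.

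Partition $G$ into connected pieces of at most $K_0$ vertices with at most $(h+\gamma)n$ edges between them. Take a spanning tree that contains a spanning tree of each piece. Cut it into subtrees, called *cells*, with between $m$ and $(d+1)m$ vertices. To do so, repeatedly cut off a minimal rooted subtree with at least $m$ vertices, and attach the final remainder to an adjacent cell.

There are $N\le n/m$ cells, and fewer than $N$ pieces are split. Contracting the cells gives a loopless multigraph $\Gamma$ with maximum degree at most $d'm$ and at most $(h+2\gamma)n$ edges.

Take a maximal family of disjoint sets $S_i\subseteq V(\Gamma)$ with $|S_i|\le s$ and $e(S_i)>\beta m|S_i|$, where $e(\cdot)$ counts spanned edges. The choice of $G$ gives
$$e(\Gamma)-\sum_i e(S_i)\ge(h-\gamma)n,$$
so $\sum_i e(S_i)\le3\gamma n$. Delete all edges meeting the sets $S_i$. There are at most $3\gamma d'n/\beta$ of them, so at least $hn/2\ge hmN/2$ edges remain.

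Now every set $S$ of at most $s$ vertices spans at most $\beta m|S|$ edges. By degeneracy, these edges have an orientation with out-degrees at most $2\beta m$. As in [Hayes, 2006], write the adjacency matrix on $S$ as $O+O^{\mathsf T}$ and bound $\|O\|^2$ by the product of the largest row and column sums. The adjacency matrix then has norm at most $m\sqrt{8\beta d'}\le m/(2a)$. Balls of radius $g$ have at most $s$ vertices. Hence at most $(m/2a)^j$ closed walks of length $j\le g$ start at any vertex.

Keep each edge independently with probability $a/m$. The expected number of kept cycles of lengths $2,\dots,g$ is at most $N\sum_{j\ge2}2^{-j}\le N$. Given that an edge is kept, one of its ends has degree above $a^2$ with probability at most $2d'/a\le1/2$. Delete all such edges and one edge from each short cycle. For some outcome at least $(ah/4-1)N$ edges remain, so the remaining simple graph has a cubic subgraph. Its girth exceeds $g$. In each of its cells, join the three incident edges by a minimal subtree. This gives the required subdivision with $L=2(d+1)m$. □

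Conversely, a subdivision of a cubic graph with $v$ vertices and girth greater than $K$ has $c_K\ge v/2$, since it must be cut into a forest. So a family of graphs with $O(v)$ vertices that contain such subdivisions of unbounded girth is not hyperfinite.

**Lemma 4.2.** *Let $\mathcal C$ be as in Theorem 3.3. There is an $L$ such that, for every $g$, some bipartite $L$-subdivision $S$ of a cubic graph of girth greater than $g$ has a half-square in $\mathcal C$.*

*Proof.* Call a graph a *fork* if it is an induced subgraph of a subdivided claw or of the line graph of a subdivided claw.

A vertex-minimal connected induced subgraph containing three given vertices $x,y,z$, not necessarily distinct, is a fork. Indeed, take a shortest $x$–$y$ path $R$ in it. If $z\notin R$, add a shortest path from $z$ to a vertex $w$ with a neighbor on $R$. By minimality there are no other vertices, and $w$ does not have two non-adjacent neighbors on $R$.

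Call a vertex *clean* if its 2-disc is a fork. A clean vertex stays clean in induced subgraphs. Color each member of $\mathcal C$ with $d^4+1$ colors so that vertices of equal color have distance at least five. We treat the colors one at a time. Throughout, we maintain a non-hyperfinite family of colored members of $\mathcal C$ in which all vertices of the treated colors are clean.

To treat a color, contract the disjoint 2-discs of its vertices. Contracting connected sets of bounded size keeps the degrees bounded. It also keeps the family non-hyperfinite, since decompositions lift with a bounded loss. Apply Lemma 4.1 to the contracted graphs, and represent each edge of a resulting subdivision by an original edge. Keep the uncontracted vertices of the subdivision. In each contracted disc that it uses, keep a vertex-minimal connected induced subgraph containing the at most three ends of the representing edges. Delete all other vertices.

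The surviving vertices of the current color are now clean. The new family is not hyperfinite, by the remark preceding the lemma.

At the end all vertices are clean. Thus degrees are at most three, triangles are vertex-disjoint, and every edge between two vertices of degree three lies in a triangle. After contracting the triangles, no two vertices of degree three are adjacent. Apply Lemma 4.1 once more. The resulting subdivisions are induced, because a chord would join two vertices of degree three.

Undo the contractions, keeping only those triangle vertices that meet an edge of the subdivision. This gives a graph $H\in\mathcal C$. Let $S$ be the incidence graph between the vertices and the maximal cliques of $H$. It is a subdivision of the same cubic graph with paths of bounded length, and $H$ is one of its half-squares. □

### 4.2 Non-Backtracking Walks

The paths of $S$ have unequal lengths, and these lengths are visible in $k$-discs. To remove this information, we show that the three directions at a branch vertex look alike to a long walk.

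Let $\Omega$ be the set of directed edges of $S$, and let $\bar e$ be the reverse of $e$. Norms and inner products refer to the uniform probability measure on $\Omega$. The non-backtracking walk moves from $e$ to a uniformly random edge that leaves the head of $e$ and differs from $\bar e$. Its transition operator $Q$ is doubly stochastic. The stationary walk has the same law when traversed backwards.

For $f\colon\Omega\to\mathbb R$ and $e$ leaving a branch vertex, let $Df(e)$ be $f(e)$ minus the mean of $f$ over the three edges leaving that vertex. Put $Df(e)=0$ for all other $e$. The following is an elementary estimate in the spirit of Katznelson and Tzafriri [1986].

**Lemma 4.3.** *There is a function $\eta(t)\to0$, depending only on $L$, such that $\|DQ^tf\|\le\eta(t)\|f\|$ for all $f$.*

*Proof.* Let $Uf(e)=Qf(e)$ if the head of $e$ has degree two, and $Uf(e)=f(\bar e)$ otherwise. This is a permutation operator whose orbits run back and forth along the subdividing paths. So $U^N=I$ for $N=2\cdot L!$.

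Suppose the values of $f$ on the edges leaving a branch vertex are $\mu+\delta_i$, with $\delta_1+\delta_2+\delta_3=0$. On the entering edges, $Qf$ then takes the values $\mu-\delta_i/2$ and $Uf$ takes the values $\mu+\delta_i$. Therefore
$$\|f\|^2-\|Qf\|^2=\tfrac34\|Df\|^2,\qquad\|(Q-U)f\|=\tfrac32\|Df\|.\tag2$$

Let $\|f\|=1$ and $t\ge N$. By (2), $\sum_i\|DQ^if\|^2\le4/3$. Hence some $h=Q^{i_0}f$ with $i_0\le t$ satisfies $\sum_{i<N}\|DQ^ih\|^2\le4/(3\lfloor t/N\rfloor)$. From
$$Q^N-I=\sum_{i<N}U^{N-1-i}(Q-U)Q^i$$
we obtain $\|Q^Nh-h\|\le\omega:=\sqrt{3N/\lfloor t/N\rfloor}$. As $Q$ is a contraction, also $\|Q^{t+N}f-Q^tf\|\le\omega$. Using (2) again,
$$\tfrac34\|DQ^tf\|^2\le\|Q^tf\|^2-\|Q^{t+N}f\|^2\le2\omega.\qquad\square$$

### 4.3 Frames

**Definition 4.4.** A *frame* consists of a non-empty finite set $Y$ of *sides*, a partition of $Y$ into pairs $\{u,\bar u\}$ called *junctions*, and a family of three-element subsets of $Y$ called *triples*.

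Its *incidence graph* joins every triple to its three sides, and every side $u$ to $\bar u$. The *girth* of the frame is the girth of this graph. Its *degree* is the largest number of triples containing one side.

A *matching* $M$ is a set of disjoint triples. Its *skeleton* $F(M)$ has vertex set $M$. Each junction whose two sides are both covered by $M$ gives an edge between the two covering triples.

Skeletons have maximum degree at most three, and their girth is at least a third of the girth of the frame.

**Proposition 4.5.** *Let $\mathcal C$ be as in Theorem 3.3 and let $\alpha>0$. There are integers $\ell\ge2$ and $b$, an operation $\Phi$, and frames of degree at most $b$ and arbitrarily large girth such that*

1. *every set of at least $\alpha|Y|$ sides contains a triple, and*
2. *$\Phi(F(M))\in\mathcal C$ for every matching $M$.*

*Here $\Phi(F)$ is either always $F^{(\ell)}$ or always the line graph of $F^{(\ell)}$.*

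*Proof.* Let $L$ be as in Lemma 4.2 and put
$$c=\frac1{8L^2},\qquad \gamma=\frac{\alpha c^2}{16},\qquad R=32\,(6/\gamma)^3 .$$
Let $T$ be large in terms of $L$ and $\alpha$. Take $S$ from Lemma 4.2 with girth large in terms of $T$.

*Choice of $\ell$.* One color class of $S$ contains at least half of the branch vertices. Let $B$ be the set of branch vertices in that class, and let $\Omega_B$ be the set of edges leaving them. Then $|\Omega_B|\ge|\Omega|/(2L)$.

For the stationary walk $(e_i)$, consider the $4L$ events $e_{2iT}\in\Omega_B$ with $0\le i<4L$. Their probabilities sum to at least two. By Bonferroni's inequality, two of them occur together with probability at least $c$. So for some $\ell\in[T,4LT]$,
$$\Pr(e_0\in\Omega_B,\ e_{2\ell}\in\Omega_B)\ge c.$$

Put $w_j(e)=\Pr(e_0\in\Omega_B\mid e_{j-1}=e)$. Conditioning on $e_{\ell-1}$ and reversing the rest of the walk shows that $w_\ell(e)\,w_{\ell+1}(\bar e)$ has mean at least $c$. Let $X$ consist of the edges on which this product is at least $c/2$, together with their reverses. Then
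$$|X|\ge c|\Omega|/2,\qquad w_\ell+w_{\ell+1}\ge c/2\ \text{ on }X.\tag3$$

*The random construction.* A *leg* is a path that starts in $B$ and has $\ell$ or $\ell+1$ edges. Its *end* is its last directed edge. Its *weight* is the probability that the walk follows it from its first edge, which is at most $2^{-\lfloor(\ell-1)/L\rfloor}$. A *tripod* $\tau$ consists of three equally long legs that leave a common *center* in different directions. Its weight $\pi(\tau)$ is the product of their weights.

Put $q=\ell^{-4}$. Select each pair $\{e,\bar e\}\subseteq X$ as a junction with probability $q$, and let $Y$ be the union of the junctions. Mark each tripod with probability $Rq^{-2}\pi(\tau)$, which is below one for large $T$. All these choices are independent. A tripod is *chosen* if it is marked and its three ends lie in $Y$.

*Large sets contain many chosen tripods.* Let $t=\lfloor\ell/2\rfloor$. Distinct $t$-step walks from a given edge end in distinct undirected edges, so
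$$\mathbb E\|Q^t1_Y\|^2\le q^2+q2^{-\lfloor t/L\rfloor}\le2q^2 .$$
Hence, with probability at least $2/3$,
$$q|X|/2\le|Y|\le2q|\Omega|\qquad\text{and}\qquad\|Q^t1_Y\|\le3q .$$

Fix such a $Y$ and a set $I\subseteq Y$ with $|I|\ge\alpha|Y|$, and put $f=1_I/q$. By (3), there is a $j\in\{\ell,\ell+1\}$ for which $h=Q^{j-1}f$ satisfies
$$\langle1_{\Omega_B},h\rangle=\langle w_j,f\rangle\ge\gamma .$$
Since $\|Q^tf\|\le3$, Lemma 4.3 gives $\|Dh\|\le3\eta(j-1-t)\le\gamma/6$.

For $v\in B$, let $h_v$ be the least value of $h$ on an edge leaving $v$. Then
$$\gamma\le\frac3{|\Omega|}\sum_{v\in B}h_v+3\|Dh\| .$$
Thus $\sum_v h_v\ge\gamma|\Omega|/6$, and by convexity $\sum_vh_v^3\ge(\gamma/6)^3|\Omega|$. The expected number of chosen tripods with all ends in $I$ is therefore at least
$$Rq\sum_{v\in B}\ \prod_{e\text{ leaving }v}h(e)\ \ge\ 32q|\Omega| .$$
By Chernoff's bound, this number is below $16q|\Omega|$ with probability at most $e^{-4q|\Omega|}$. There are at most $2^{2q|\Omega|}$ sets $I$. So, with overall probability at least $1/2$, the set $Y$ is non-empty and every such $I$ contains the ends of at least $16q|\Omega|$ chosen tripods.

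*Removing clashes.* Two tripods *share* a junction if each has an end in it. Two distinct chosen tripods *clash* if

- they share no junction but come within distance two in $S$, or
- they share a junction and one contains the center of the other.

The expected number of chosen tripods is at most $Rq|\Omega|$. Condition on one tripod $\tau$ being chosen. As $Q$ is doubly stochastic, the tripods through any given vertex have total weight $O(\ell)$. So the expected number of clashes of the first kind involving $\tau$ is $O(Rq\ell^2)$. From a given center, at most one leg ends in a given junction. So the expected number of chosen tripods that are centered on $\tau$ and share a junction with it is $O(Rq^{-2}\ell\,2^{-\lfloor(\ell-1)/L\rfloor})$.

Both bounds tend to zero as $T$ grows. With probability above $1/2$ there are thus fewer than $q|\Omega|$ clashes. Fix an outcome for which this and the previous conclusion hold, and delete one tripod from each clash. The sets of ends of the remaining tripods are the triples of our frame. Statement 1 holds, and the degree is bounded in terms of $\ell$.

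*Girth.* A cycle in the incidence graph gives a cyclic sequence of $r$ tripods in which consecutive ones share a junction. It enters and leaves each tripod through different legs. The two legs that meet at a junction contain a path between the two centers. Neither center lies on the other tripod, so this path uses the first edge of each leg. These paths form a closed non-backtracking walk of length at most $r(2\ell+2)$ in $S$. Hence the girth of the frame tends to infinity with that of $S$.

*Statement 2.* Consider two legs that end in opposite sides of a junction. Their lengths have different parity, because $B$ lies in one color class. Their union is therefore a path with exactly $2\ell$ edges. For a matching $M$, these paths define a locally injective homomorphism $F(M)^{(2\ell)}\to S$.

Suppose two vertices have images within distance two. As there are no clashes, they belong to the same tripod or to tripods adjacent in $F(M)$. Their distance is then at most $4\ell+2$, and the map preserves such distances because $S$ has large girth. So the map is injective and creates no new pairs at distance two.

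The half-square of $S$ in $\mathcal C$ thus has a half-square of $F(M)^{(2\ell)}$ as an induced subgraph. This subgraph is $F(M)^{(\ell)}$ if the half-square is taken on the color class containing $B$, and the line graph of $F(M)^{(\ell)}$ otherwise.

There are finitely many possibilities for $\ell$ and $\Phi$, so one of them occurs for arbitrarily large girth. □

## 5 Graphs that Local Kernels Cannot Distinguish

In this section frames have degree at most a fixed $b$, and $o(1)$ refers to their girth tending to infinity. A set of sides is *closed* if it is a union of junctions. It is *free* if it contains no triple.

### 5.1 A Prescribed Local Distribution

A closed set $Z$ is *balanced* if the triples $\tau\subseteq Z$ can be given weights $x_\tau\ge1/(2b)$ with $\sum_{\tau\ni u}x_\tau=1$ for every $u\in Z$. A non-empty balanced set spans, with its triples, a cycle of the incidence graph. Its size therefore tends to infinity with the girth.

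**Lemma 5.1.** *Every closed set $Z_0$ contains a balanced set $Z$ and a free set $I$ with $|Z_0\setminus Z|\le10|I|$.*

*Proof.* Start with $Z=Z_0$. For $u\in Z$ put $a_u=1-\deg_Z(u)/(2b)\in[1/2,1]$, where $\deg_Z(u)$ counts the triples in $Z$ that contain $u$. If $a$ is a non-negative combination of the indicator vectors of the triples in $Z$, then $Z$ is balanced.

Otherwise, Farkas' lemma gives $y\in\mathbb R^Z$ with $\sum_u a_uy_u<0$ and $\sum_{u\in\tau}y_u\ge0$ for all triples $\tau\subseteq Z$. The positive and negative parts of $y$ then satisfy $\sum y_u^+<2\sum y_u^-$. Put $A_s=\{u:y_u<-s\}$ and $B_s=\{u:y_u>s/2\}$. We have
$$\int_0^\infty|B_s|\,ds=2\sum_u y_u^+<4\sum_u y_u^-=4\int_0^\infty|A_s|\,ds,$$
so $|B_s|<4|A_s|$ for some $s>0$. Every triple in $Z$ that meets $A_s$ also meets $B_s$. Remove from $Z$ all junctions meeting $A_s\cup B_s$, which have at most $10|A_s|$ sides, and repeat.

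The process ends with a balanced set, possibly empty. Let $I$ be the union of the sets $A_s$ over all rounds. Suppose that $I$ contains a triple, and consider the first round in which this triple meets $A_s$. It lies in the current $Z$, so it also meets $B_s$. But a member of $B_s$ is removed in that round and never enters $I$, a contradiction. □

Now let $Z$ be a non-empty closed set whose triples have weights $x_\tau\ge0$ that sum to one at every side. Let $\zeta\in[0.9,1]$, and put $p_0=0.55$ and $p=0.98\,p_0>1/2$. We define a random matching with exact marginals by tuning acceptance probabilities, as in online contention resolution [Ezra *et al.*, 2020].

Color the triples in $Z$ with $3b$ ordered colors so that intersecting triples have different colors. For $u\in\tau$, let $y_{u,\tau}\le1-x_\tau$ be the total weight of the triples of earlier color that contain $u$. Use the following independent variables:

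- each junction is *active* with probability $\zeta$;
- each triple is *retained* with probability $0.98$;
- each triple has a *coin* that succeeds with probability
$$\rho_\tau=\frac{p_0x_\tau}{\zeta^2\prod_{u\in\tau}(1-p_0y_{u,\tau})}.$$

These are valid probabilities, since
$$p_0x_\tau\le\rho_\tau\le\max_{z\ge0}\frac{z}{0.81\,(0.45+z)^3}<0.91.\tag4$$

Go through the colors in order. *Accept* a triple if its three junctions are active, its coin succeeds, and it meets no triple accepted earlier. The *random matching* $M$ consists of the triples that are accepted and retained.

Let $N(\tau)$ be the set of triples in $Z$ reachable from $\tau$ in at most $3b$ steps, where each step goes to a triple with a common side. Acceptance of $\tau$ depends only on the coins in $N(\tau)$ and on the junctions that these triples meet. The coins of $\tau$ and of the triples meeting $\tau$ influence acceptance only within $N(\tau)$.

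Let $\mathbf T$ be the cluster of the root when each edge of the infinite cubic tree is kept independently with probability $p$. Let $\mu_r$ be the distribution of its $r$-disc.

**Lemma 5.2.** *For fixed $r$ and large enough girth,*
$$\mathbb E\,\mathrm{hist}_{F(M)}(r)=\tfrac13\,\zeta p\,|Z|\,\mu_r .$$
*With probability $1-o(1)$, the histogram is within $o(|Z|)$ of its expectation.*

*Proof.* All arguments take place within bounded distance in the incidence graph, where it is a tree.

We show by induction on the color that $\tau$ is accepted with probability $\zeta p_0x_\tau$. For $u\in\tau$, consider the event that the junction of $u$ is active and no earlier accepted triple contains $u$. By induction its probability is $\zeta(1-p_0y_{u,\tau})$. The three events depend on variables in different branches at $\tau$, so they are independent. Multiplying their probabilities by $\rho_\tau$ gives $\zeta p_0x_\tau$.

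Hence $\mathbb E|M|=\zeta p|Z|/3$. Moreover, given that its junction is active, every side is covered by $M$ with probability exactly $p$.

Condition on $\tau\in M$ and explore $F(M)$ from $\tau$, revealing only the variables needed. When we reach a side $u$ of a discovered triple, we ask which triple of $M$, if any, covers $\bar u$. The steps defining $N(\cdot)$ never use an incidence edge between opposite sides. So the answer depends only on the activity of $\{u,\bar u\}$ and on variables beyond the edge $u\bar u$. The junction is known to be active, and none of the other variables has been revealed. Each such step therefore finds a new neighbor with conditional probability $p$, and the $r$-disc of $\tau$ has distribution $\mu_r$.

Each variable affects boundedly many $r$-discs, so concentration follows from (1). □

### 5.2 From the Random Graph Back to the Frame

A cheap decomposition of $F(M)$ may depend on $M$ in an arbitrary way. Nevertheless, its existence forces a decomposition that is respected by triples outside $M$ as well. The proof combines a random-cluster type reweighting with local modifications in the manner of Burton and Keane [1989].

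**Lemma 5.3.** *There is an absolute constant $\theta>0$, and for every $b$ there is a $\delta>0$, such that the following holds for large enough girth. Let $Z$ be a non-empty balanced set, and let $M$ be the random matching for its balancing weights with $\zeta=1$. Suppose that*
$$\Pr\big(c_K(F(M))\le\delta|Z|\big)\ge1/2 .$$
*Then some set $X\subseteq Z$ with $|X|\ge\theta|Z|$ has a partition into closed pieces of at most $3K$ sides such that every triple contained in $X$ lies in a single piece.*

*Proof.* Put $n=|Z|$. Let $\mathcal E$ be the event that all components of $F(M)$ have at most $K$ vertices.

*Reweighting.* If $c_K(F(M))\le\delta n$, then $M\setminus W$ satisfies $\mathcal E$ for some set $W$ of at most $\delta n$ triples. There are at most $\sum_{i\le\delta n}\binom{bn}{i}$ such sets. For fixed $W$, the matching $M\setminus W$ is independent of which members of $W$ are retained. Hence
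$$\Pr(\mathcal E)\ge\tfrac12\,(0.02)^{\delta n}\Big/\sum_{i\le\delta n}\binom{bn}{i}.$$

Let each triple of a matching link its three junctions. This partitions the junctions of $Z$ into *clusters*. With $\Lambda=\lceil1/\delta\rceil$, define
$$\psi(M)=\sum_{\text{clusters }C}\min\{1,|C|/\Lambda\},\qquad\varphi(M)=1_{\mathcal E}(M)\,2^{\psi(M)} .$$
Adding a triple never increases $\varphi$. If the triple merges two clusters with at least $\Lambda$ junctions each, then $\varphi$ is at least halved.

Let $\nu$ be the distribution of the underlying variables that has density $\varphi/\mathbb E\varphi$. Since $0\le\psi\le\delta n$, this density is at most $e^{\xi n}$, where $\xi=\xi(\delta,b)\to0$ as $\delta\to0$.

Suppose that each variable changes a function $f$ by $O_b(1)$. Jensen's inequality and (1) give $\lambda(\mathbb E_\nu f-\mathbb Ef)\le\xi n+O_b(\lambda^2n)$. Taking $\lambda=\pm\sqrt\xi$,
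$$|\mathbb E_\nu f-\mathbb Ef|=O_b(\sqrt\xi)\,n.\tag5$$

*Few triples join different large clusters.* For a triple $\tau\subseteq Z$ put $M_\tau=M\setminus N(\tau)$. Call $\tau$ *bad* if its three junctions lie in clusters of $M_\tau$ of size at least $\Lambda$, but not all in the same one. Call $\tau$ *off* if no triple of $N(\tau)$ is retained.

Fix all variables except the retention variables of $N(\tau)$ and the coins of $\tau$ and of the triples meeting it. The fixed variables, denoted by $\omega$, determine $M_\tau$. We always have $\varphi(M)\le\varphi(M_\tau)$, with equality if $\tau$ is off.

By (4) and $x_\tau\ge1/(2b)$, the following happens with probability at least some $c=c(b)>0$: the triple $\tau$ is retained, its coin succeeds, and the coins of all other triples meeting it fail. In that case $\tau\in M$. If $\tau$ is also bad, then $\varphi(M)\le\varphi(M_\tau\cup\{\tau\})\le\varphi(M_\tau)/2$. So for every $\omega$ of positive $\nu$-probability,
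$$\nu(\tau\text{ off}\mid\omega)=\Pr(\tau\text{ off})\,\frac{\varphi(M_\tau)}{\mathbb E[\varphi\mid\omega]}\ \ge\ \Pr(\tau\text{ off})\Big(1+\frac c2\,1_{\tau\text{ bad}}\Big).$$

Here $\Pr(\tau\text{ off})$ is bounded below in terms of $b$. Average over $\omega$, sum over $\tau$, and apply (5) to the number of triples that are off. The number $\beta$ of bad triples then satisfies
$$\mathbb E_\nu\beta=O_b(\sqrt\xi)\,n.\tag6$$

*Many edges lie on cycles.* A given branch at the root of $\mathbf T$ is infinite with probability $s=2-1/p>0$, the positive solution of $s=p(1-(1-s)^2)$. So $\mathbf T$ is infinite with probability $3s-3s^2+s^3$. The probability that $\mathbf T$ is infinite and contains a given edge at the root is $s+(p-s)s/p=2s-2s^2+s^3$. It follows that
$$\mathbb E\big[(\deg(\text{root})-2)\,1_{|\mathbf T|=\infty}\big]=s^3 .$$

Put $\theta=ps^3/20$. Let $f$ be the sum of $\deg(v)/2-1$ over the vertices of $F(M)$ whose component has more than $r$ vertices. This is a linear function of the $r$-disc histogram. By Lemma 5.2, a large enough absolute constant $r$ gives $\mathbb Ef\ge3\theta n$. Moreover, $f$ is the number of edges minus the number of vertices of a subgraph, so at least $f$ edges of $F(M)$ lie on cycles.

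For small $\delta$, (5) and (6) give $\mathbb E_\nu(f-3\beta)\ge\theta n$. Fix an outcome in $\mathcal E$ with $f-3\beta\ge\theta n$.

*The pieces.* Let $X$ be the union of the junctions that are edges on cycles of $F(M)$ and meet no bad triple. Then $|X|\ge\theta n$. Partition $X$ according to the components of $F(M)$. A component has at most $3K/2$ edges, so each piece has at most $3K$ sides.

Let $\tau\subseteq X$ be a triple and let $u\in\tau$. Follow a cycle of $F(M)$ through the junction of $u$ for $\Lambda$ steps, starting with the triple that covers $\bar u$. In the incidence graph, the triples visited are reached from $\tau$ through the edge $u\bar u$. For large girth they are therefore distinct and lie outside $N(\tau)$. Thus the junction of $u$ lies in a cluster of $M_\tau$ of size at least $\Lambda$. As $\tau$ is not bad, its three junctions lie in the same cluster, and hence in the same piece. □

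### 5.3 Proof of Theorem 3.3

Put $m=\lceil8/\theta\rceil$ and $\alpha=1/(100m^2)$. Take $\ell$, $b$, $\Phi$ and the frames from Proposition 4.5, and take $\delta$ from Lemma 5.3. Set
$$\varepsilon=\frac{\delta}{2\ell d}.$$
Only now fix $k$, and let the girth tend to infinity. Write $y=|Y|$. Every free set has fewer than $\alpha y$ sides.

*Choosing the scale.* Split $Y$ into $m$ closed sets of nearly equal size. By Lemma 5.1 they contain balanced sets $Z_1,\dots,Z_m$ with
$$y/(2m)\le|Z_i|\le2y/m .$$
Let $M_i$ be the random matching of $Z_i$ with $\zeta=1$. Let $K_i$ be the least positive integer with
$$\Pr\big(c_{K_i}(F(M_i))\le\delta|Z_i|\big)\ge1/2 .$$
We may assume that $K=K_1$ is the largest of these numbers. Put $z=|Z_1|$. Since $|M_1|\le z/3$, we have $K\le z/3$.

*Small balanced sets.* Lemma 5.3 gives sets $X_i\subseteq Z_i$ of total size at least $\theta y/2\ge4y/m$. They are partitioned into pieces of at most $3K$ sides. Split each piece into 20 closed parts, numbered $1,\dots,20$, with at most $3K/20+2$ sides each. Apply Lemma 5.1 to every part.

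Fix $i$ and $j$, and consider the free sets obtained from the $j$-th parts of the pieces of $X_i$. Their union is free, because a triple in $X_i$ lies in a single piece. These parts together therefore lose at most $10\alpha y$ sides. The total loss is at most $200m\alpha y=2y/m$.

We are left with disjoint balanced sets, called *blocks*, of total size at least $2y/m\ge z$. Each has at most $3K/20+2$ sides. In particular $K\to\infty$, and each block has at most $z/10$ sides. So some union $Z'$ of blocks satisfies $z\le|Z'|\le1.1z$.

*Two skeletons.* Give the triples inside each block of $Z'$ their balancing weights, and give all other triples weight zero. Let $M'$ be the random matching of $Z'$ with $\zeta=z/|Z'|\in[0.9,1]$. Every component of $F(M')$ lies in one block, and so has at most $K/20+1$ vertices.

Put $r=k+2$ and $s=3\cdot2^r$. By Lemma 5.2 and the minimality of $K_1$, there are outcomes $F=F(M_1)$ and $F'=F(M')$ such that both $s$-disc histograms equal $\frac13pz\,\mu_s+o(z)$ and
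$$c_{K-1}(F)>\delta z.\tag7$$

*Making the histograms equal.* Let $T$ and $T'$ range over the trees with maximum degree at most three and at most $s$ vertices. Write $\mathrm{sub}(T,F)$ for the number of subgraphs of $F$ isomorphic to $T$. It is a linear function of the $s$-disc histogram, so $\mathrm{sub}(T,F)-\mathrm{sub}(T,F')=o(z)$. When the trees are ordered by size, the matrix $(\mathrm{sub}(T,T'))$ is unitriangular. Hence there are integers $a_{T'}=o(z)$ with
$$\mathrm{sub}(T,F)-\mathrm{sub}(T,F')=\sum_{T'}a_{T'}\,\mathrm{sub}(T,T')\qquad\text{for all }T.$$

The cluster $\mathbf T$ is isomorphic to any given $T'$ with positive probability. So both skeletons have $\Omega(z)$ components isomorphic to $T'$. Delete $a_{T'}$ of them from $F$ if $a_{T'}>0$, and $-a_{T'}$ of them from $F'$ otherwise. The resulting graphs are again skeletons of matchings, and we keep their names. Inequality (7) still holds, because $s<K$.

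Now all the counts $\mathrm{sub}(T,\cdot)$ agree, and so do the counts of rooted subtrees of depth at most $r$. Since all $r$-discs are trees, the latter counts are a unitriangular transform of the $r$-disc histogram. Thus $\mathrm{hist}_F(r)=\mathrm{hist}_{F'}(r)$.

*The two graphs.* Let $G=\Phi(F')$ and $H=\Phi(F)$. Both belong to $\mathcal C$. Each of their vertices is a skeleton vertex or comes from the path replacing a skeleton edge. In the second case, count it with weight $1/2$ at each end of that edge. The $k$-discs counted at a skeleton vertex are determined by its $r$-disc. Hence $\mathrm{hist}_G(k)=\mathrm{hist}_H(k)$. In particular, $G$ and $H$ have the same order $n$, and $n\le\ell z$.

Put $t=\lfloor\ell K/2\rfloor$. The components of $G$ have at most $\frac32\ell(K/20+1)+1\le t$ vertices, so $c_t(G)=0$.

Delete $c_t(H)$ edges from $H$ so that all components have at most $t$ vertices. Each deleted edge involves the paths of at most two edges of $F$; delete those edges from $F$. A remaining component with $v\ge2$ vertices has an intact connected image with at least $\ell(v-1)$ vertices. Thus $v\le K/2+1\le K-1$. By (7),
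$$c_t(H)>\delta z/2\ge\varepsilon dn .$$
Finally, $n>t\to\infty$. □

## 6 Learning and Testing

We now derive the characterization.

*Proof of Theorem 3.2.* **1 implies 2.** Take $k,N,\eta$ from Theorem 2.1. Increasing $k$ cannot decrease the $\ell_1$-distance of frequency vectors, so assume $k\ge N$. For $n<N$, the histogram then determines the graph. Hence $\Delta(G,H)>\varepsilon dn$ implies that the frequency vectors $x,x'$ satisfy $\|x-x'\|_1\ge\eta':=\min(\eta,1/N)$.

Let $D$ be the number of $k$-disc types, and let $\hat x,\hat x'$ be the Euclidean normalizations. Since $x=\hat x/\|\hat x\|_1$ and $\|\hat x\|_1\ge1$,
$$\eta'\le2\|\hat x-\hat x'\|_1\le2\sqrt D\,\|\hat x-\hat x'\|_2 .$$
Therefore $\hat\kappa_k(G,H)\le1-\eta'^2/(8D)$.

**2 implies 3, and 3 implies 4.** Both follow directly from the definitions.

**3 implies 5.** We use the covering argument of Kriege *et al.* [2018]. Partition the unit sphere of $\mathbb R^D$ into $J=J(D,\delta)$ cells of diameter below $\sqrt{2\delta}$. Graphs with different labels have normalized feature distance at least $\sqrt{2\delta}$. So a test graph is classified correctly whenever its cell contains a training example. If the cells have probabilities $p_i$, the expected error is at most $\sum_ip_i(1-p_i)^m\le J/m$.

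**1 implies 6.** This is due to Newman and Sohler [2013]. Estimate the frequency vector within $\eta'/3$ by sampling discs. Accept if some graph in $\mathcal P\cap\mathcal C_n$ has a frequency vector within $\eta'/3$ of the estimate.

**If 1 fails, then 4, 5 and 6 fail.** For $k=1,2,\dots$ take $G_k,H_k,t_k$ from Theorem 3.3, with orders $n_k$ strictly increasing. Let $\mathcal P$ consist of the graphs that, for some $k$, have $n_k$ vertices and no component with more than $t_k$ vertices. Every $(G_k,H_k)$ is an $\varepsilon$-gap pair for $\mathcal P$, with the same $\varepsilon$.

Any local kernel assigns the same feature vector to $G_k$ and $H_k$ once $k$ is large. So 4 fails. Under the uniform distribution on such a pair, any classifier that sees the test graph only through its feature vector has error $1/2$. So 5 fails.

Finally, consider a tester with $q$ queries, and let $k\ge q$. Present $G_k$ or $H_k$ with random vertex names and randomly ordered adjacency lists. A query about a name not seen before reaches a uniformly random unseen vertex. With probability $1-O_{q,d}(1/n_k)$, the $q$-discs of the vertices reached in this way are disjoint, and all answers lie inside these discs. Up to this error, the distribution of the answers depends only on the $q$-disc histogram. The acceptance probabilities on $G_k$ and $H_k$ thus differ by $O_{q,d}(1/n_k)$, so 6 fails. □

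## 7 Conclusion

On hereditary classes of bounded degree, local statistics determine graphs up to few edits precisely when the class is hyperfinite. In every other such class they cannot even certify a bound on component sizes, and no fixed radius repairs this.

Two questions remain open. Our proof gives no explicit value of $\varepsilon$, since the constant in Lemma 4.1 depends on the class through a limit. Moreover, the lower bound concerns local kernels. We do not know whether a non-local kernel whose dimension is independent of $n$ can distinguish every property on some non-hyperfinite hereditary class.

## References

[Arzhantseva *et al.*, 2012] Goulnara Arzhantseva, Erik Guentner, and Ján Špakula. Coarse non-amenability and coarse embeddings. *Geometric and Functional Analysis*, 22:22–36, 2012.

[Benjamini *et al.*, 1999] Itai Benjamini, Russell Lyons, and Oded Schramm. Percolation perturbations in potential theory and random walks. In *Random Walks and Discrete Potential Theory*, pages 56–84, 1999.

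[Benjamini *et al.*, 2010] Itai Benjamini, Oded Schramm, and Asaf Shapira. Every minor-closed property of sparse graphs is testable. *Advances in Mathematics*, 223(6):2200–2218, 2010.

[Burton and Keane, 1989] Robert M. Burton and Michael Keane. Density and uniqueness in percolation. *Communications in Mathematical Physics*, 121:501–505, 1989.

[Czumaj *et al.*, 2009] Artur Czumaj, Asaf Shapira, and Christian Sohler. Testing hereditary properties of nonexpanding bounded-degree graphs. *SIAM Journal on Computing*, 38(6):2499–2510, 2009.

[Elek, 2012] Gábor Elek. Finite graphs and amenability. *Journal of Functional Analysis*, 263:2593–2614, 2012.

[Ezra *et al.*, 2020] Tomer Ezra, Michal Feldman, Nick Gravin, and Zhihao Gavin Tang. Online stochastic max-weight matching: Prophet inequality for vertex and edge arrival models. In *Proceedings of the 21st ACM Conference on Economics and Computation*, 2020.

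[Fichtenberger *et al.*, 2019] Hendrik Fichtenberger, Pan Peng, and Christian Sohler. Every testable (infinite) property of bounded-degree graphs contains an infinite hyperfinite subproperty. In *Proceedings of the 30th ACM-SIAM Symposium on Discrete Algorithms*, 2019. arXiv:1811.02937.

[Gaboriau and Lyons, 2009] Damien Gaboriau and Russell Lyons. A measurable-group-theoretic solution to von Neumann's problem. *Inventiones Mathematicae*, 177:533–540, 2009.

[Goldreich and Ron, 2002] Oded Goldreich and Dana Ron. Property testing in bounded degree graphs. *Algorithmica*, 32:302–343, 2002.

[Hayes, 2006] Thomas P. Hayes. A simple condition implying rapid mixing of single-site dynamics on spin systems. In *Proceedings of the 47th IEEE Symposium on Foundations of Computer Science*, 2006.

[Katznelson and Tzafriri, 1986] Yitzhak Katznelson and Lior Tzafriri. On power bounded operators. *Journal of Functional Analysis*, 68:313–328, 1986.

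[Korhonen, 2023] Tuukka Korhonen. Grid induced minor theorem for graphs of small degree. *Journal of Combinatorial Theory, Series B*, 160:206–214, 2023.

[Kriege *et al.*, 2018] Nils M. Kriege, Christopher Morris, Anja Rey, and Christian Sohler. A property testing framework for the theoretical expressivity of graph kernels. In *Proceedings of the 27th International Joint Conference on Artificial Intelligence*, 2018.

[Kun, 2013] Gábor Kun. Expanders have a spanning Lipschitz subgraph with large girth. arXiv:1303.4982, 2013.

[McDiarmid, 1989] Colin McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188, 1989.

[Nerem *et al.*, 2026] Robert R. Nerem, Mitchell Black, Antonis Vasileiou, Christopher Morris, and Yusu Wang. The expressive power of random-feature MPNNs across graph sizes. arXiv:2610.12809, 2026.

[Newman and Sohler, 2013] Ilan Newman and Christian Sohler. Every property of hyperfinite graphs is testable. *SIAM Journal on Computing*, 42(3):1095–1112, 2013.

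[Pyber *et al.*, 1995] László Pyber, Vojtěch Rödl, and Endre Szemerédi. Dense graphs without 3-regular subgraphs. *Journal of Combinatorial Theory, Series B*, 63:41–54, 1995.
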